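\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\rs}{\rho^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Pc}{\check{P}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
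\newcommand{\Tdrop}{\mathsf{T}_{\mathrm{drop}}}
\newcommand{\Tb}{\mathsf{B}}
\newcommand{\infn}[1]{\lVert #1\rVert_\infty}
\newcommand{\spn}[1]{\lVert #1\rVert_{\mathrm{sp}}}

\title{Adaptive Sampling for Multichain MDPs:\\ Near-Optimal Sample Complexity at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning an $\eps$-optimal policy from a generative model in a general (multichain) average-reward Markov decision process with $S$ states, $A$ actions and known rewards. The learner is given upper bounds $H$ on the span of the optimal bias and $T$ on the gain-dropping time of Zurek and Chen. For $\eps\le S^{-5}T^{-2}$, we show that
\[
\widetilde O\left(\frac{ST^2H}{\eps^3}+\frac{SAT^2(H+S)}{\eps^2}\right)
\]
adaptively chosen samples suffice. The $\eps^{-3}$ term has no factor of $A$. For $S\ge7$ and $A,T,H\ge2$, in the same range of $\eps$, every algorithm that returns a stationary policy needs $\Omega(ST^2H/\eps^3+SAT^2H/\eps^2)$ samples, and it needs $\Omega(SAT^2H/\eps^3)$ if it fixes its queries in advance. In this range the minimax sample complexity is therefore determined up to a logarithm whenever $H\ge S$ or $\eps\le H/(SA)$. For sufficiently small $\eps$, adaptivity saves a factor of $A$ up to a logarithm, whereas in discounted and weakly communicating problems it can save only logarithms. The reason is that an action which can be repeated many times must preserve the optimal gain, so all actions that are expensive to estimate obey linear equations in one $S$-dimensional vector.
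\end{abstract}

\section{Introduction}
How many simulated transitions are needed to find a good policy is one of the basic questions about Markov decision processes (MDPs). In the standard tabular settings the answer has a common form. One draws the same number of samples from every state-action pair and plans in the empirical model, and no cleverer allocation improves on this by more than logarithmic factors in the worst case.

This paper concerns the average-reward criterion in general, or multichain, MDPs. Here some decisions cannot be undone, so a policy must reach the best region of the state space as well as act well inside it. Zurek and Chen \cite{ZC25} measure the difficulty of this navigation task by the \emph{gain-dropping time} $\Tdrop$, the largest expected number of irreversible mistakes that a policy can make. They show that it controls the convergence of value iteration methods. It is never larger than the transient time $\Tb$, which appears in the known sample complexity bound for general MDPs, and it can be arbitrarily smaller. They ask whether it can replace $\Tb$ in that bound.

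We show that it cannot, and that the sample complexity under this parameter departs from the common form above. At high accuracy the number of actions leaves the leading term, but only for algorithms that use their earlier samples to decide where to sample next. Every allocation fixed in advance loses a factor of $A$, up to a logarithm. Thus navigation changes how a simulator should be used, as well as how many samples are needed.

\subsection{Problem setup}
An MDP has a finite state space $\cS$ of size $S$, a set of $A$ actions, a transition kernel $P$ and a reward function $r$ with values in $[0,1]$. We write $z=(s,a)$ for a state-action pair and $P_z$ for its next-state distribution, viewed as a row vector. A stationary policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, limiting matrix $P_\pi^\infty$ and gain $\rho^\pi=P_\pi^\infty r_\pi$. The optimal gain is $\rs\in[0,1]^{\cS}$, and $\pi$ is $\eps$-optimal if $\infn{\rs-\rho^\pi}\le\eps$. Vector inequalities are elementwise, scalars are identified with constant vectors, and $\spn{x}=\max_s x(s)-\min_s x(s)$.

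\paragraph{Bellman equations}
Let $\pi^\star$ be a deterministic Blackwell-optimal policy and $h^\star$ its bias. Every pair satisfies $P_z\rs\le\rs(s)$. We call $z$ \emph{gain-preserving} if equality holds and \emph{gain-dropping} otherwise. The multichain optimality equations \cite[Chapter 9]{Put94} give
\begin{equation}\label{eq:bellman}
r(z)+P_zh^\star\le\rs(s)+h^\star(s)\qquad\text{for every gain-preserving }z=(s,a).
\end{equation}
Each pair $(s,\pi^\star(s))$ is gain-preserving and attains equality in \eqref{eq:bellman}.

\paragraph{Complexity parameters}
The gain-dropping time \cite{ZC25} is
\[
\Tdrop=\max_{\pi}\max_{s}\ \E^\pi_s\sum_{t\ge0}\ind\{(S_t,A_t)\text{ is gain-dropping}\},
\]
where $\pi$ ranges over deterministic stationary policies. The transient time $\Tb$ is defined in the same way but counts all steps spent in states that are transient under $\pi$. For real $T,H\ge1$, let $\cM(S,A,T,H)$ be the class of MDPs with $S$ states, $A$ actions, $\Tdrop\le T$ and $\spn{h^\star}\le H$. Every finite MDP lies in such a class.

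\paragraph{Sampling model}
The learner knows $r$, $T$ and $H$. A query at $z$ returns an independent draw from $P_z$. An algorithm is \emph{oblivious} if its list of queries, possibly random and possibly dependent on $r$, is chosen before any sample is seen. An \emph{adaptive} algorithm has no such restriction. The output is a stationary policy.

\subsection{Prior work and their limitations}
We describe here the results that bear directly on ours. Appendix~\ref{app:related} covers other work and the sources of our techniques. For general MDPs the benchmark is the following.

\begin{prop}[\cite{ZC24}]
Given $\Tb$ and a bound $H\ge\max\{1,\spn{h^\star}\}$, an $\eps$-optimal policy can be found with high probability from $\widetilde O((\Tb+H)/\eps^2)$ samples per pair.
\end{prop}

This gives no finite bound over $\cM(S,A,T,H)$, because $\Tb$ is unbounded on that class. A guarantee in terms of $T$ can be assembled from two other results. First, $\infn{(1-\gamma)V^\star_\gamma-\rs}\le(1-\gamma)(H+T+HT)$, where $V^\star_\gamma$ is the optimal $\gamma$-discounted value \cite[gain approximation lemmas]{ZC25}. Second, with $k$ samples per pair, the empirical optimal value is within $37\sqrt{\log(16SA/\delta)/((1-\gamma)^3k)}$ of $V_\gamma^\star$ with probability $1-\delta$ \cite[Theorem 4.1]{ZC26a}. Taking $(1-\gamma)^{-1}=6TH/\alpha$ gives the following.

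\begin{prop}\label{prop:warm}
For $\alpha\in(0,1]$, on $\cM(S,A,T,H)$, $O(TH\alpha^{-3}\log(16SA/\delta))$ samples per pair yield $g_0\in[0,1]^{\cS}$ with $\infn{g_0-\rs}\le\alpha$ with probability $1-\delta$.
\end{prop}

A policy can likewise be obtained from the discounted reduction of \cite{ZC25}. These approaches sample all pairs equally. That is harmless for discounted and for weakly communicating MDPs, where uniform sampling \cite{Azar13,ZC24,ZC26a} matches, up to logarithms, lower bounds that hold for adaptive algorithms \cite{Feng20,Wang22}. We will see that it is costly on $\cM(S,A,T,H)$.

\subsection{Our contributions}
Theorem~\ref{thm:upper} is our main result, an adaptive algorithm whose $\eps^{-3}$ term depends on $A$ only through a logarithm. Theorem~\ref{thm:lower} gives the lower bounds. Together they yield the following.

\begin{cor}\label{cor:minimax}
Let $S\ge7$, $A,T,H\ge2$ and $\eps\le S^{-5}T^{-2}$. Let $n^\star$ be the smallest worst-case expected number of samples with which an $\eps$-optimal stationary policy can be found, with probability $3/4$, on every MDP in $\cM(S,A,T,H)$. For absolute constants $c,C>0$,
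\[
c\,\frac{ST^2H}{\eps^2}\Big(\frac1\eps+A\Big)\ \le\ n^\star\ \le\ C\,\frac{ST^2H}{\eps^2}\Big(\frac1\eps+A+\frac{SA}{H}\Big)\log\frac{SATH}{\eps}.
\]
The two sides agree up to the logarithm if $H\ge S$ or $\eps\le H/(SA)$. Oblivious algorithms need at least $c\,SAT^2H/\eps^3$ samples.
\end{cor}

If in addition $\eps\le H/((H+S)A)$, then $n^\star=\widetilde\Theta(ST^2H/\eps^3)$, and oblivious algorithms need $\widetilde\Omega(A)$ times as many samples. We know of no earlier polynomial gap between the adaptive and oblivious minimax rates for tabular policy learning with a generative model. For smaller $\eps$, two rounds of queries already achieve the upper bound (Corollary~\ref{cor:two}).

The proof rests on a test that certifies from samples that an action is \emph{exactly} gain-preserving (Lemma~\ref{lem:certify}). It also uses a suboptimality bound that charges variance-type errors once rather than $T$ times (Lemma~\ref{lem:sens}).

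\section{Structure and sensitivity analysis}\label{sec:structure}
Throughout this section the MDP lies in $\cM(S,A,T,H)$, and $\gamma=1-1/N$ for some horizon $N>1$.

\subsection{Certifying gain-preserving actions}
The equality $P_z\rs=\rs(s)$ cannot be verified by estimating its two sides, since a drop can be arbitrarily small. It can, however, be deduced from the dynamics. Define the \emph{revisit count}
\[
J(z)=\max_\pi\max_{s_0}\ \E^\pi_{s_0}\sum_{t\ge0}\gamma^t\,\ind\{(S_t,A_t)=z\}\ \in[1,N],
\]
with $\pi$ ranging over deterministic stationary policies. A gain-dropping pair has $J(z)\le T$. Moreover, a rough model determines $J$ up to a constant factor.

\begin{lem}\label{lem:certify}
Let $\Ph$ be a kernel with $\KL(\Ph_z\|P_z)\le1/(8N)$ for all $z$, and let $\Jh$ be its revisit count. Then $J/8\le\Jh\le8J$. In particular, every pair with $\Jh(z)>8T$ is gain-preserving.
\end{lem}

This splits the pairs into two groups. A pair with $\Jh(z)\le8T$ is used only $O(T)$ times per horizon, so a modest number of samples suffices for it. The remaining pairs, which we call \emph{certified}, may be used up to $N$ times, and their errors accumulate. But for any reference vector $g$, each certified pair satisfies
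\begin{equation}\label{eq:linear}
P_zg-g(s)=(\mathbf 1_s-P_z)(\rs-g),
\end{equation}
where $\mathbf 1_s$ is the point mass at $s$. So the quantities that need high precision, of which there may be $SA$, are linear functions of one vector in $\R^{\cS}$.

To measure noise we use the one-step \emph{energy} $D_z(x)=\sum_{s'}P_z(s')(x(s')-x(s))^2$. It bounds the variance of $x$ under $P_z$. The energy of $\rs$ is summable over an entire trajectory.

\begin{lem}\label{lem:energy}
For every stationary policy and starting state, $\E\sum_{t\ge0}D_{(S_t,A_t)}(\rs)\le1$. In particular $D_z(\rs)\le1/J(z)$.
\end{lem}

\subsection{From Bellman inequalities to suboptimality}
For a distribution $p$ on $\cS$, a vector $x$ and $\kappa>0$, write
\[
\Ent_\kappa(p,x)=\frac1\kappa\log\sum_{s'}p(s')e^{\kappa x(s')}.
\]
This is the mean of $x$ plus a bonus of order $\kappa$ times its variance, and it is monotone in $x$.

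\begin{lem}\label{lem:sens}
Let $\pi$ be deterministic, $\kappa\in(0,\frac14]$, $\ell\ge0$ and $\theta\in[H/N,\frac14]$. Let $b\in\R^{\cS}$ satisfy $b\ge0$ and $(I-\gamma P_\pi)^{-1}b\le\theta$. Suppose that $\rs-\theta\le v\le1$ and that, for all $s$ and $z=(s,\pi(s))$,
\begin{equation}\label{eq:sub}
v(s)\le(1-\gamma)r(z)+\gamma\big[P_z\rs+\Ent_\kappa(P_z,v-\rs)\big]+\ell D_z(\rs)+b(s).
\end{equation}
Then $\rs-\rho^\pi\le4\ell+43T\theta$ and $v-\rs\le2\ell+27T\theta$.
\end{lem}

The error $\ell$ is not multiplied by $T$. This is possible because the lemma asks $v$ to be accurate at the fine scale $\theta$ from one side only. We will use it with $\ell\asymp\eps$ and $\theta\asymp\eps/T$, which leads to the horizon $N\asymp TH/\eps$.

\section{Adaptive sampling for multichain MDPs}\label{sec:alg}
\subsection{One refinement step}
Algorithm~\ref{alg:refine} turns a gain estimate of accuracy $\alpha$ into an $\eps$-optimal policy and a gain estimate of accuracy $\eps$. Its parameters are
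\begin{gather*}
\eta=\frac{\eps}{14000},\qquad \zeta=\frac\eta T,\qquad N=\frac H\zeta,\qquad \gamma=1-\frac1N,\qquad \beta=\frac\zeta N,\\
\frac1\mu=2400\Big(1+\frac{S^5T\alpha^2}{\zeta}\Big),\qquad \lambda=\min\{\eta,\mu\},\qquad m_0=\frac1{\mu\beta}+\frac{8ST}{\lambda\zeta}+16STN,\\
\iota=2\log\frac{26SAm_0}{\delta},\qquad m=\lceil\iota m_0\rceil,\qquad n=\Big\lceil\frac{8S\iota}{\lambda\beta}\Big\rceil .
\end{gather*}
Here $\zeta$ is the error allowed per horizon and $\beta\asymp\eps^2/(T^2H)$ is the error allowed per step. At high accuracy $\mu$ is of constant order and $\lambda\asymp\eps$.

We use the Kiefer--Wolfowitz theorem \cite{KW60}. For any finite family of vectors $\phi_z\in\R^{\cS}$ there is a distribution $\nu$ such that $\Lambda=\sum_z\nu(z)\phi_z\phi_z^\top$ has every $\phi_z$ in its range and $\phi_z^\top\Lambda^+\phi_z\le S$ for all $z$. Here $\Lambda^+$ is the pseudoinverse. We call $(\nu,\Lambda)$ an optimal design.

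\begin{algorithm}[H]
\caption{Certify, Regress and Plan}\label{alg:refine}
\begin{algorithmic}[1]
\Require Estimate $g_0\in[0,1]^{\cS}$, its accuracy $\alpha>0$, target $\eps\in(0,1]$, confidence $\delta\in(0,1)$
\State Draw $m$ samples per pair. Form the empirical kernel $\Ph$, its revisit counts $\Jh$ and its energies $\Dh_z$. Let $\cC=\{z:\Jh(z)>8T\}$.
\State\label{st:smooth} Choose $g\in[0,1]^{\cS}$ with $\infn{g-g_0}\le\alpha$ and $|\Ph_zg-g(s)|\le5\sqrt{\iota/(m\Jh(z))}$ for all $z\in\cC$. (Take $g=g_0$ if there is none.)
\State Let $\beta_z=\beta+\zeta/(S\Jh(z))$ and $\omega_z^2=2\Dh_z(g)+\beta_z/\lambda$.
\State Draw $m$ new samples per pair and form $\Pc$. For $z\notin\cC$ let $p_z=\Pc_zg$.
\State\label{st:design} If $\cC\neq\emptyset$, let $(\nu,\Lambda)$ be an optimal design for $\phi_z=(\mathbf 1_s-\Pc_z)^\top/\omega_z$, $z\in\cC$. Draw $z_i=(s_i,a_i)\sim\nu$ and $s_i'\sim P_{z_i}$ independently for $i=1,\dots,n$. For $z\in\cC$ let
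\[
p_z=g(s)+\frac{\omega_z}{n}\sum_{i=1}^n\phi_z^\top\Lambda^+\phi_{z_i}\,\frac{g(s_i')-g(s_i)}{\omega_{z_i}}.
\]
\State\label{st:plan} Draw $m$ new samples per pair and form $\Pt$. Let $v$ be the fixed point of the $\gamma$-contraction $(\cL x)(s)=\min\{1,\max_aQ_x(s,a)\}$, where
\[
Q_x(z)=(1-\gamma)r(z)+\gamma\big[p_z+3\lambda\omega_z^2+\Ent_\mu(\Pt_z,x-g)\big].
\]
\State \Return $\pih(s)\in\arg\max_aQ_v(s,a)$ and $\widehat\rho=\max\{v,0\}$
\end{algorithmic}
\end{algorithm}

Line~\ref{st:design} is the only adaptive use of the simulator. By \eqref{eq:linear}, its $n$ samples estimate $P_zg$ for all certified pairs at once, about as well as if each had received $n/S$ samples of its own.

The features in this regression are themselves estimates, and their error depends on the energy of the unknown vector $\rs-g$. Line~\ref{st:smooth}, a linear feasibility problem, addresses this. It makes $\rs-g$ an approximate martingale of small range along certified pairs. Such a function has little energy at any pair that can be revisited often, and this gives the known bound $D_z(\rs-g)\le\beta_z/(4S\mu)$.

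Line~\ref{st:plan} then only has to estimate the transitions of $v-g$, which $m$ samples per pair can do.

\begin{prop}\label{prop:refine}
If the MDP lies in $\cM(S,A,T,H)$ and $\infn{g_0-\rs}\le\alpha$, then with probability at least $1-\delta$ Algorithm~\ref{alg:refine} returns an $\eps$-optimal policy $\pih$ and a vector $\widehat\rho\in[0,1]^{\cS}$ with $\infn{\widehat\rho-\rs}\le\eps$. It uses at most $3SAm+n$ samples.
\end{prop}

\subsection{Sample complexity}
Halving the error repeatedly removes the need for an initial estimate.

\begin{thm}\label{thm:upper}
Let $T,H\ge1$ and $\eps,\delta\in(0,1)$, and put $K=\lfloor\log_2(1/\eps)\rfloor$. Starting from $g_0=0$, run Algorithm~\ref{alg:refine} for $j=0,\dots,K$ with target $\eps_j=2^{K-j}\eps$, accuracy $\alpha=2\eps_j$ and confidence $\delta/(K+1)$, passing each output $\widehat\rho$ to the next run. On every MDP in $\cM(S,A,T,H)$, the last policy is $\eps$-optimal with probability at least $1-\delta$. The number of samples is at most
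\[
C\left[\frac{ST^2H}{\eps^3}+\frac{SAT^2(H+S)}{\eps^2}\big(1+S^5T^2\eps\big)\right]\log\frac{2SATH}{\eps\delta}
\]
for an absolute constant $C$.
\end{thm}

The threshold $\eps\le S^{-5}T^{-2}$, below which the factor $1+S^5T^2\eps$ is constant, involves neither $A$ nor $H$. At still higher accuracy a single adaptive decision is enough.

\begin{cor}\label{cor:two}
If $\eps\le S^{-15}T^{-4}$, the guarantee and sample bound of Theorem~\ref{thm:upper} are achieved by an algorithm with two rounds of queries, the first of which is uniform over pairs.
\end{cor}

\section{Lower bounds}\label{sec:lower}
\begin{thm}\label{thm:lower}
Let $S\ge7$, $A,T,H\ge2$ and $\eps\le1/64$. Suppose an algorithm returns an $\eps$-optimal stationary (possibly randomized) policy with probability at least $3/4$ on every MDP in $\cM(S,A,T,H)$. Then on some MDP in this class its expected number of samples is at least
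\[
c\left(\frac{ST^2H}{\eps^3}+\frac{SAT^2H}{\eps^2}\right),
\]
where $c>0$ is an absolute constant. If the algorithm is oblivious, this number is at least $c\,SAT^2H/\eps^3$.
\end{thm}

In particular, substituting $\Tdrop$ for $\Tb$ in the bound $\widetilde O(SA(\Tb+H)/\eps^2)$ gives a false statement, even for adaptive algorithms.

In the hard instances a hub state offers two corridors, and the hub is visited about $T$ times. Each entry into the worse corridor loses about $\eps/T$ of gain. There are two ways to hide which corridor is worse.

In the first, the corridors pay the same reward and differ only in rare transitions to absorbing states. The bias constraint allows a corridor to last $TH/\eps$ steps, so absorption has probability $\eps/(T^2H)$ per step, and $1/\eps^2$ absorptions must be observed. Only one action per corridor is informative. An adaptive algorithm finds it quickly, while an oblivious one has to pay for all $A$.

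In the second, corridors last so long that exits are essentially never seen. The gain of a corridor must then be read from the best reward rate among its $A$ actions, to precision $\eps/T$.

\section{Conclusion and limitations}
For multichain MDPs with bounded bias span and gain-dropping time, we determined the high-accuracy sample complexity up to a logarithm and showed that attaining it for large $A$ requires adaptive sampling.

The characterization is incomplete in two ways. For $\eps>S^{-5}T^{-2}$ the upper bound holds, but we do not claim that it is tight. When $H<S$ and $\eps>H/(SA)$, the $\eps^{-2}$ terms of the two bounds differ by a factor of order $S/H$. This factor comes from trajectories through many distinct uncertified pairs.

The algorithm also needs the bounds $T$ and $H$, its constants are large, and we have counted only samples and not arithmetic operations.

\appendix
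\section{Guide to appendices}
Appendix~\ref{app:related} discusses related work, and Appendix~\ref{app:facts} lists standard facts. Appendices~\ref{app:structure}, \ref{app:alg} and \ref{app:lower} prove the results of Sections~\ref{sec:structure}, \ref{sec:alg} and \ref{sec:lower}.

\section{Related work}\label{app:related}
\paragraph{Average-reward MDPs}
Reductions to discounted problems were developed in \cite{JS21,Wang22,ZC24}. For weakly communicating MDPs, \cite{ZC26a} determines the oblivious sample complexity up to constants, and \cite{ZC26b} gives a model-free method that is optimal at high accuracy under further conditioning assumptions. In the multichain case, \cite{LR25,ZC25} analyze value iteration with a known model and \cite{LR26} studies policy gradient. Yu and Heidt \cite{YH26} prove asymptotic convergence of learning algorithms that decompose a known transition graph. Lemma~\ref{lem:certify} plays a loosely similar structural role here, without knowledge of the graph.

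\paragraph{Techniques}
Optimal designs with misspecified features were used in reinforcement learning by \cite{LSW20}, and variance-weighted designs by \cite{Kit23}. There the linear structure is assumed, whereas here it is derived from \eqref{eq:linear}. Reference vectors with error halving go back at least to \cite{Sid18}. The leave-one-out argument in Lemma~\ref{lem:plan} is the absorbing-state technique of \cite{AKY20}. The functional $\Ent_\kappa$ comes from risk-sensitive control \cite{HM72}. It has been studied as an objective under a generative model \cite{MT25} and used as a source of optimism \cite{OD23}. Lemma~\ref{lem:sens} follows \cite{ZC25} in separating the navigation loss from the loss within recurrent classes. The lower bounds build on the slowly absorbing states of \cite{Azar13,ZC24}.

\section{Standard facts}\label{app:facts}
The quantity $\Ent_\kappa(p,x)$ is nondecreasing in $x$ and in $\kappa$, and it commutes with adding a constant to $x$. Hence it is $1$-Lipschitz in $x$ for $\infn{\cdot}$. The Cauchy--Schwarz inequality, and the bound $e^t\le1+t+t^2$ for $t\le1$, give respectively
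\begin{align}
\Ent_\kappa(p,x+y)&\le\Ent_{2\kappa}(p,x)+\Ent_{2\kappa}(p,y),\label{eq:cs}\\
\Ent_\kappa(p,x)&\le px+\kappa\operatorname{Var}_p(x)\qquad\text{if }\kappa\spn{x}\le1.\label{eq:entvar}
\end{align}

We use Bernstein's inequality in the following form. If $X_1,\dots,X_k$ are i.i.d.\ with variance at most $\sigma^2$ and $|X_i-\E X_i|\le R$, then with probability at least $1-2e^{-\iota}$ their average is within $\sqrt{2\sigma^2\iota/k}+2R\iota/(3k)$ of its mean.

The empirical distribution $\widehat p$ of $m$ draws from a distribution $p$ on $\cS$ satisfies $\Pr(\KL(\widehat p\|p)>t)\le(m+1)^Se^{-mt}$ \cite[Theorem 11.2.1]{CT06}. For any distributions $p,q$ we have $p\le2q+2(\sqrt p-\sqrt q)^2$ pointwise, and $\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$ is at most the divergence in either order. So for $0\le F\le R$,
\begin{equation}\label{eq:hell}
pF\le2\,qF+2R\min\{\KL(p\|q),\KL(q\|p)\}.
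\end{equation}

Finally, for a stochastic matrix $M$, the matrix $(I-\gamma M)^{-1}(I-M)=I-(1-\gamma)M(I-\gamma M)^{-1}$ is a difference of two stochastic matrices. Thus, as in \cite{ZC25},
\begin{equation}\label{eq:span}
\infn{(I-\gamma M)^{-1}(I-M)x}\le\spn{x}.
\end{equation}
We write $h=h^\star-\min_sh^\star(s)$, so that $0\le h\le H$ and \eqref{eq:bellman} holds with $h$ in place of $h^\star$.

\section{Proofs for structure and sensitivity analysis}\label{app:structure}
\begin{proof}[Proof of Lemma~\ref{lem:certify}]
Fix $z=(s,a)$ and a policy attaining $J(z)$. It plays $a$ at $s$, and we may start it at $s$. Kill the trajectory with probability $1-\gamma$ after each step. The number $X$ of visits to $z$ is geometric on $\{1,2,\dots\}$ with mean $J=J(z)$, so
\[
\Pr(X>J/4)=(1-1/J)^{\lfloor J/4\rfloor}\ge3/4 .
\]
The killed trajectory has expected length $N$. By the chain rule, the divergence of its law under $\Ph$ from its law under $P$ is at most $1/8$. By Pinsker's inequality the two laws are within $1/4$ in total variation. Hence $X>J/4$ with probability at least $1/2$ under $\Ph$, and $\Jh(z)\ge J/8$.

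Total variation is symmetric, so the same argument with a policy attaining $\Jh(z)$ gives $J(z)\ge\Jh(z)/8$. A gain-dropping pair has $J(z)\le T$ and therefore $\Jh(z)\le8T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $\psi=(1-\rs)^2\in[0,1]^{\cS}$. Then
\[
P_z\psi-\psi(s)=D_z(\rs)+2(1-\rs(s))(\rs(s)-P_z\rs)\ge D_z(\rs).
\]
Summing along the trajectory proves the first claim. The second follows by taking a policy and a starting state that attain $J(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
For $z=(s,\pi(s))$, write $\Ent_\kappa(x)(s)=\Ent_\kappa(P_z,x)$ and $D(s)=D_z(\rs)$. Let $o=v-\rs\in[-\theta,1]^{\cS}$ and $G=\rs-P_\pi\rs\ge0$. Then \eqref{eq:sub} reads
\begin{equation}\label{eq:o}
o+\gamma G\le(r_\pi-\rs)/N+\gamma\Ent_\kappa(o)+\ell D+b .
\end{equation}
Let $w=(I-\gamma P_\pi)^{-1}b$. Then $0\le b\le w\le\theta$ and $P_\pi w-w\le\theta/N-b$. Note also that $1/N\le\theta$, so $\gamma\ge3/4$. By Lemma~\ref{lem:energy}, $D=0$ at every recurrent state of $P_\pi$. Hence on each recurrent class $\rs$ is constant and $G=0$.

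\emph{Step 1: recurrent classes.}
Fix a recurrent class with stationary distribution $\varpi$, on which $\rs\equiv c$. Put $x=o+\theta\in[0,\frac54]^{\cS}$ and $u=r_\pi-c+\theta\le2$. On the class, \eqref{eq:o} gives
\[
\gamma(\Ent_\kappa(x)-x)\ge(x-u)/N-b .
\]
By convexity, $P_\pi e^{\kappa x}=e^{\kappa\Ent_\kappa(x)}\ge e^{\kappa x}\big(1+\kappa(\Ent_\kappa(x)-x)\big)$. Averaging under $\varpi$ gives $\varpi[e^{\kappa x}(\Ent_\kappa(x)-x)]\le0$. Therefore
\[
\varpi[xe^{\kappa x}]\le\varpi[ue^{\kappa x}]+N\varpi[be^{\kappa x}]\le\varpi u+2\kappa\,\varpi[xe^{\kappa x}]+2\theta .
\]
The second inequality uses $u(e^{\kappa x}-1)\le2\kappa xe^{\kappa x}$, $e^{\kappa x}\le2$ and $N\varpi b=\varpi w\le\theta$. Since $x\ge0$ and $2\kappa\le1$, we get $\varpi u\ge-2\theta$, that is, $\varpi r_\pi\ge c-3\theta$. As this holds for every class,
\begin{equation}\label{eq:rec}
\rho^\pi\ge P_\pi^\infty\rs-3\theta .
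\end{equation}

\emph{Step 2: removing the bias.}
Let $k=h/N+2w$ and $\bar k=\frac1{2\kappa}\log(1+2\kappa k)$, so that $0\le\bar k\le k\le3\theta$. By concavity of the logarithm,
\[
\Ent_{2\kappa}(\bar k)=\frac1{2\kappa}\log(1+2\kappa P_\pi k)\le\bar k+\frac{P_\pi k-k}{1+2\kappa k}.
\]
Consider a state with $G=0$. There \eqref{eq:bellman} gives $P_\pi k-k\le(\rs-r_\pi+2\theta)/N-2b$. Since $|\rs-r_\pi|\le1$ and $0\le2\kappa k\le\min\{1,2\theta\}$, it follows that
\[
\Ent_{2\kappa}(\bar k)\le\bar k+(\rs-r_\pi+4\theta)/N-b .
\]
By \eqref{eq:cs} and $\bar k\ge0$, we have $\gamma\Ent_\kappa(o)\le\gamma\Ent_{2\kappa}(o-\bar k)+\Ent_{2\kappa}(\bar k)$. Substituting both bounds into \eqref{eq:o} yields
\[
o-\bar k-4\theta\le\gamma\Ent_{2\kappa}(o-\bar k-4\theta)+\ell D\qquad\text{wherever }G=0 .
\]
Define $y=\max\{o-\bar k-4\theta,0\}\in[0,1]^{\cS}$. We claim that at every state
\begin{equation}\label{eq:y}
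y+\gamma G\le\gamma\Ent_{2\kappa}(y)+\ell D+10\theta\,\ind\{G>0\}.
\end{equation}
Where $G=0$, this follows from the previous display, because the right side of \eqref{eq:y} is nonnegative. Where $G>0$, it follows from \eqref{eq:o} and the bounds $y\le o+\theta$, $o\le y+7\theta$, $1/N\le\theta$ and $b\le\theta$.

\emph{Step 3: navigation.}
On a recurrent class, \eqref{eq:y} gives $\max y\le\gamma\max y$, so $y=0$ there. Let $Y=(e^{2\kappa y}-1)/(2\kappa)\ge y$. By convexity, $P_\pi Y\ge Y+e^{2\kappa y}(\Ent_{2\kappa}(y)-y)$. Since $1\le e^{2\kappa y}\le2$ and $\Ent_{2\kappa}(y)\ge0$, inequality \eqref{eq:y} implies
\[
Y+\gamma G\le P_\pi Y+2\ell D+20\theta\,\ind\{G>0\}.
\]
Iterate this inequality. We have $P_\pi^tY\to0$ because $Y$ vanishes on recurrent states. Also $\sum_tP_\pi^tG=\rs-P_\pi^\infty\rs$, $\sum_tP_\pi^tD\le1$ and $\sum_tP_\pi^t\ind\{G>0\}\le T$. Hence
\[
y+\gamma(\rs-P_\pi^\infty\rs)\le2\ell+20T\theta,
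\]
and both terms on the left are nonnegative. The first conclusion now follows from \eqref{eq:rec}, $\gamma\ge1/2$ and $T\ge1$. The second follows from $o\le y+7\theta$.
\end{proof}

\section{Proofs for adaptive sampling}\label{app:alg}
We work under the assumptions of Proposition~\ref{prop:refine} and write $f=\rs-g$. The choice of $m$ gives
\begin{equation}\label{eq:m}
\frac\iota m\le\min\Big\{\mu\beta,\ \frac{\lambda\zeta}{8ST},\ \frac1{16STN}\Big\}.
\end{equation}
Since $m\le2\iota m_0$ and $\log\iota\le\iota/2$, we also have $\iota\ge\log(13SAm/\delta)\ge\log(m+1)$.

\subsection{Certification and smoothing}
\begin{lem}\label{lem:first}
With probability at least $1-3SAe^{-\iota}$, the kernel $\Ph$ satisfies the hypothesis of Lemma~\ref{lem:certify}, $\infn{f}\le2\alpha$, and for every pair $z$,
\begin{gather}
4S\mu\,D_z(f)\le\beta_z,\label{eq:Df}\\
D_z(g)\le\omega_z^2\qquad\text{and}\qquad\lambda\omega_z^2\le8\lambda D_z(\rs)+5\beta_z .\label{eq:omega}
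\end{gather}
\end{lem}
\begin{proof}
With the stated probability, for every $z$, Bernstein's inequality holds for $\Ph_z\rs$ and
\begin{equation}\label{eq:kl}
\KL(\Ph_z\|P_z)\le\frac{2S\iota}m\le\frac1{8TN}.
\end{equation}
So Lemma~\ref{lem:certify} applies. For $z\in\cC$ we have $P_z\rs=\rs(s)$, and $D_z(\rs)\le8/\Jh(z)$ by Lemma~\ref{lem:energy}. Since $\iota/m\le1/N\le1/\Jh(z)$,
\[
|\Ph_z\rs-\rs(s)|\le4\sqrt{\frac{\iota}{m\Jh(z)}}+\frac\iota m\le5\sqrt{\frac{\iota}{m\Jh(z)}}.
\]
Thus $\rs$ is feasible in line~\ref{st:smooth}, and so $g$ satisfies those constraints too. Consequently $\infn f\le2\alpha$. The drift $|\Ph_zf-f(s)|$ is at most $10\sqrt{\iota/(m\Jh(z))}$ on $\cC$ and at most $4\alpha$ elsewhere.

Let $d$ be the discounted occupancy measure, under $\Ph$, of any deterministic policy from any starting state. It has total mass $N$, is supported on at most $S$ pairs, and satisfies $d\le\Jh$. By Cauchy--Schwarz and $N\iota/m\le\mu\zeta$,
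\[
\sum_zd(z)\,|\Ph_zf-f(s)|\le10\sqrt{\frac\iota m}\sum_z\sqrt{d(z)}+4\alpha\cdot8ST\le10\sqrt{S\mu\zeta}+32\alpha ST .
\]
Now $\Dh_z(f)=\Ph_zf^2-f(s)^2-2f(s)(\Ph_zf-f(s))$. Applying \eqref{eq:span} to $f^2$ gives
\[
\sum_zd(z)\Dh_z(f)\le4\alpha^2+4\alpha\big(10\sqrt{S\mu\zeta}+32\alpha ST\big)\le132\alpha^2ST+40\alpha\sqrt{S\mu\zeta}.
\]
For a given $z$, choose $d$ with $d(z)=\Jh(z)$. By \eqref{eq:hell} and \eqref{eq:kl}, $D_z(f)\le2\Dh_z(f)+4\alpha^2/N$. Hence
\[
4S^2\mu\,\Jh(z)D_z(f)\le1072\,\mu S^3T\alpha^2+320\,\mu\sqrt{\mu S^5\alpha^2\zeta}\le\zeta,
\]
where the last step uses $\mu S^5T\alpha^2\le\zeta/2400$ and $\mu\le1/2400$. This proves \eqref{eq:Df}.

Since $\beta/\lambda\ge\beta/\eta=1/(TN)$, \eqref{eq:hell} and \eqref{eq:kl} give $D_z(g)\le2\Dh_z(g)+\beta/\lambda\le\omega_z^2$, and likewise $\Dh_z(g)\le2D_z(g)+\beta/\lambda$. Together with $D_z(g)\le2D_z(\rs)+2D_z(f)$, the latter yields
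\[
\lambda\omega_z^2\le8\lambda D_z(\rs)+8\lambda D_z(f)+2\beta+\beta_z .
\]
Finally $8\lambda D_z(f)\le2\beta_z$ by \eqref{eq:Df} and $\lambda\le\mu$.
\end{proof}

\subsection{Regression}
\begin{lem}\label{lem:regress}
Condition on a first batch for which the conclusions of Lemma~\ref{lem:first} hold. With probability at least $1-6SAe^{-\iota}$, every pair satisfies $|p_z-P_zg|\le3\lambda\omega_z^2$.
\end{lem}
\begin{proof}
The vectors $f$ and $g$ are now fixed. With probability at least $1-4SAe^{-\iota}$, Bernstein's inequality holds for all $\Pc_zg$ and $\Pc_zf$. Condition on such a second batch.

For $z\notin\cC$, \eqref{eq:m} gives $\iota/(\lambda m)\le\zeta/(8ST)\le\beta_z\le\lambda\omega_z^2$. So by \eqref{eq:omega},
\[
|p_z-P_zg|\le\sqrt{\frac{2\omega_z^2\iota}m}+\frac{2\iota}{3m}\le\lambda\omega_z^2+\frac{2\iota}{\lambda m}\le3\lambda\omega_z^2 .
\]

For $z\in\cC$, identity \eqref{eq:linear} gives
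\[
\frac{P_zg-g(s)}{\omega_z}=\phi_z^\top f+\xi_z,\qquad\text{where }\xi_z=\frac{(\Pc_z-P_z)f}{\omega_z}.
\]
By \eqref{eq:m}, \eqref{eq:Df} and $\alpha\mu\le1/(2400\sqrt S)$,
\[
|(\Pc_z-P_z)f|\le\sqrt{\frac{\beta_z\beta}{2S}}+\frac83\alpha\mu\beta\le\sqrt{\frac{\beta_z\beta}S}.
\]
Since $\omega_z^2\ge\beta_z/\lambda$, it follows that $|\xi_z|\le\sqrt{\lambda\beta/S}$.

Fix $z\in\cC$ and put $c(z')=\phi_z^\top\Lambda^+\phi_{z'}$ for $z'\in\cC$. The defining properties of the design give
\[
\sum_{z'}\nu(z')c(z')\phi_{z'}=\phi_z,\qquad\sum_{z'}\nu(z')c(z')^2\le S,\qquad|c(z')|\le S .
\]
The variables $X_i=c(z_i)(g(s_i')-g(s_i))/\omega_{z_i}$ are i.i.d.\ with mean $\phi_z^\top f+\sum_{z'}\nu(z')c(z')\xi_{z'}$. By Cauchy--Schwarz,
\[
\Big|\E X_i-\frac{P_zg-g(s)}{\omega_z}\Big|\le(\sqrt S+1)\sqrt{\lambda\beta/S}\le2\sqrt{\lambda\beta}.
\]
Moreover $\E X_i^2\le S$ by \eqref{eq:omega}, and $|X_i|\le S\sqrt{\lambda/\beta}$. With probability at least $1-2e^{-\iota}$, the average of the $X_i$ therefore deviates from its mean by at most
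\[
\sqrt{\frac{2S\iota}n}+\frac{4S\iota}{3n}\sqrt{\frac\lambda\beta}\le\Big(\frac12+\frac\lambda6\Big)\sqrt{\lambda\beta}\le\sqrt{\lambda\beta}.
\]
In that case $|p_z-P_zg|\le3\omega_z\sqrt{\lambda\beta}\le3\lambda\omega_z^2$, because $\beta\le\lambda\omega_z^2$. A union bound over $z\in\cC$ finishes the proof.
\end{proof}

\subsection{Planning}
\begin{lem}\label{lem:conc}
Let $\widetilde p$ be the empirical distribution of $m\ge6\iota$ draws from $p$, and let $x$ be fixed with $\mu\spn x\le1$. Each of the following holds with probability at least $1-e^{-\iota}$:
\[
\text{(a) }\ \Ent_\mu(\widetilde p,x)\le\Ent_{2\mu}(p,x)+\frac{2\iota}{\mu m},\qquad\qquad\text{(b) }\ \Ent_\mu(\widetilde p,x)\ge px-\frac{6\iota}{\mu m}.
\]
\end{lem}
\begin{proof}
Let $s'\sim p$. For (a), put $Y=\exp(\mu(x(s')-\Ent_{2\mu}(p,x)))\le e$. Then $\E Y^2=1$, so $\E(Y-1)^2=-2\E(Y-1)$. Hence
\[
\E e^{(Y-1)/2}\le1+\tfrac12\E(Y-1)+\tfrac14\E(Y-1)^2=1 .
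\]
By the Chernoff bound, the sample mean of $Y$ is at most $1+2\iota/m$ with probability at least $1-e^{-\iota}$. Take logarithms.

For (b), put $Z=\mu(x(s')-px)\le1$, so that $\E Z=0$. The function $t\mapsto\exp((1-e^t)/e)$ is concave on $(-\infty,1]$, so $\E\exp((1-e^Z)/e)\le1$. By the Chernoff bound, the sample mean of $e^Z$ is at least $1-e\iota/m$ with probability at least $1-e^{-\iota}$. Now use $\log(1-t)\ge-2t$ for $0\le t\le1/2$.
\end{proof}

\begin{lem}\label{lem:plan}
Condition on samples for which the conclusions of Lemmas~\ref{lem:first} and \ref{lem:regress} hold. With probability at least $1-(2m+2)SAe^{-\iota}$, we have $\rs-7\zeta\le v\le1$, and \eqref{eq:sub} holds for $\pih$ with $\kappa=4\mu$, $\ell=48\lambda$ and $b(s)=34\beta_{(s,\pih(s))}$.
\end{lem}
\begin{proof}
Let $u_z=p_z+3\lambda\omega_z^2$. By Lemma~\ref{lem:regress} and \eqref{eq:omega},
\begin{equation}\label{eq:u}
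0\le u_z-P_zg\le48\lambda D_z(\rs)+30\beta_z .
\end{equation}
Recall that $\iota/(\mu m)\le\beta$, and note that $\cL$ is monotone.

\emph{Lower bound on $v$.}
Let $\underline v=\rs+(h-H)/N-6\zeta$, so that $\rs-7\zeta\le\underline v\le1$. For $z=(s,\pi^\star(s))$, equality in \eqref{eq:bellman} gives
\[
(1-\gamma)r(z)+\gamma P_z\underline v=\rs(s)+\frac{h(s)-(1-\gamma)P_zh-\gamma H}N-6\gamma\zeta\ \ge\ \underline v(s)+6\beta .
\]
Apply Lemma~\ref{lem:conc}(b) to $\underline v-g$ at these $S$ pairs. With \eqref{eq:u}, it gives $u_z+\Ent_\mu(\Pt_z,\underline v-g)\ge P_z\underline v-6\beta$. Thus $\cL\underline v\ge\underline v$, and so $v\ge\underline v$. In particular $v\in[-1,1]^{\cS}$.

\emph{Leaving one state out.}
For a state $s$ and $t\in[-1,1]$, let $v^{s,t}$ be the fixed point of the operator that agrees with $\cL$ at all other states and equals $t$ at $s$. This vector is independent of the samples drawn from $s$ in line~\ref{st:plan}. By uniqueness of fixed points, $v=v^{s,v(s)}$. The distance $d=\infn{v^{s,t}-v^{s,t'}}$ obeys $d\le\max\{|t-t'|,\gamma d\}$, so $d\le|t-t'|$.

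Apply Lemma~\ref{lem:conc}(a) to $v^{s,t}-g$ at every pair $z=(s,a)$ and each of the $2m+1$ multiples $t$ of $1/m$ in $[-1,1]$, whenever this vector has span at most $1/\mu$. For the grid point nearest $v(s)$ we have $\infn{v^{s,t}-v}\le1/m$, so the span is at most $5$. Since $2/m\le\beta$, we obtain for all $z$ that
\[
\Ent_\mu(\Pt_z,v-g)\le\Ent_{2\mu}(P_z,v-g)+3\beta .
\]

\emph{The Bellman inequality.}
Write $v-g=(v-\rs)+f$ and note that $\spn f\le2$. By \eqref{eq:cs}, \eqref{eq:entvar} and \eqref{eq:Df},
\[
\Ent_{2\mu}(P_z,v-g)\le\Ent_{4\mu}(P_z,v-\rs)+P_zf+4\mu D_z(f)\le\Ent_{4\mu}(P_z,v-\rs)+P_zf+\beta_z .
\]
Insert the last two displays and \eqref{eq:u} into $v(s)\le Q_v(s,\pih(s))$. Since $P_zg+P_zf=P_z\rs$ and $\beta\le\beta_z$, this gives \eqref{eq:sub}.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Proposition~\ref{prop:refine}]
The conclusions of Lemmas~\ref{lem:first}, \ref{lem:regress} and \ref{lem:plan} all hold except with probability $(2m+11)SAe^{-\iota}\le\delta$. Let $d$ be the discounted occupancy measure of $\pih$ under $P$ from any starting state. It has mass $N$, is supported on at most $S$ pairs, and satisfies $d\le J\le8\Jh$. Hence
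\[
\sum_zd(z)\beta_z\le N\beta+8\zeta=9\zeta .
\]
So Lemma~\ref{lem:sens} applies with $\theta=306\zeta$, $\ell=48\lambda\le48\eta$ and $\kappa=4\mu$. It gives
\[
\rs-\rho^{\pih}\le(192+43\cdot306)\eta\le\eps,\qquad v-\rs\le(96+27\cdot306)\eta\le\eps .
\]
Also $v\ge\rs-7\zeta$, and replacing $v$ by $\max\{v,0\}$ does not increase its distance from $\rs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\eps_0\in(1/2,1]$, so $g_0=0$ has accuracy $2\eps_0$. Correctness follows from Proposition~\ref{prop:refine} by induction and a union bound.

In run $j$, put $\Gamma_j=1+S^5T^2\eps_j$. Then $1/\mu=O(\Gamma_j)$, $1/\lambda=O(1/\eps_j+\Gamma_j)$ and $1/\beta=O(T^2H/\eps_j^2)$. Using $S\eps_j\le\Gamma_j$, we get
\[
m=O\Big(\frac{T^2(H+S)}{\eps_j^2}\,\Gamma_j\,\iota\Big),\qquad n=O\Big(\frac{ST^2H}{\eps_j^2}\Big(\frac1{\eps_j}+\Gamma_j\Big)\iota\Big).
\]
In every run $\iota=O(\log(2SATH/(\eps\delta)))$. Each term of $3SAm+n$ is proportional to $\eps_j^{-1}$, $\eps_j^{-2}$ or $\eps_j^{-3}$, so the sum over $j$ is at most twice the bound for the last run.
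\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $\alpha=\sqrt{\eps/(S^5T^2)}$ and obtain $g_0$ from Proposition~\ref{prop:warm} with confidence $\delta/2$. Up to a logarithm, the cost per pair is $TH\alpha^{-3}=S^{15/2}T^4H\eps^{-3/2}\le T^2H/\eps^2$. Then run Algorithm~\ref{alg:refine} once, with confidence $\delta/2$.

For this $\alpha$, the parameter $\mu$ is an absolute constant. Since $\eps\le1/S$, we get $m=O(T^2(H+S)\iota/\eps^2)$ and $n=O(ST^2H\iota/\eps^3)$. All samples outside line~\ref{st:design} are uniform over pairs and can be drawn in the first round.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\Delta=4\eps\le1/16$, $q=1/(T-1)\le\min\{1,2/T\}$ and $L=\lfloor(S-2)/5\rfloor\ge S/11$. Write $\kl$ for the divergence between Bernoulli distributions.

\subsection{The common construction}
There are two absorbing states, $+$ with reward $1$ and $-$ with reward $0$, and $L$ disjoint gadgets. Any unused states are absorbing with reward $0$.

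A gadget consists of a hub $x$ and two corridors $C_0,C_1$. At the hub, action $1$ enters $C_1$ and all other actions enter $C_0$. On \emph{leaving} $C_i$, the process moves to $x$, $+$ or $-$ with probabilities $1-q$, $q\tau_i$ and $q(1-\tau_i)$. We always have $|\tau_0-\tau_1|=\Delta$, and we call the corridor with $\tau_i=\tau^\star:=\max\{\tau_0,\tau_1\}$ the better one. Each action inside a corridor is of one of two kinds. An \emph{ordinary} action leaves with positive probability and otherwise stays in the corridor. A \emph{fatal} action moves to $-$.

\emph{Gain.}
Every policy is absorbed almost surely, so its gain is the probability of reaching $+$. Suppose a stationary policy enters $C_i$ with probability $\sigma_i$. Without fatal actions its gain at $x$ is $\sigma_0\tau_0+\sigma_1\tau_1$, and fatal actions can only lower it. Hence $\rs=\tau^\star$ on the hub and the better corridor, and $\rs=\tau^\star-q\Delta$ on the worse corridor.

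The gain-dropping actions are the entries into the worse corridor and the fatal actions. The hub is visited at most $1/q$ times in expectation, so $\Tdrop\le1/q+1=T$.

\emph{Bias.}
The vector $h^\star$ vanishes on absorbing states and satisfies
\begin{equation}\label{eq:lbbias}
\rs(s)+h^\star(s)=\max\{r(z)+P_zh^\star:\ z=(s,a)\text{ gain-preserving}\}.
\end{equation}
Since every policy is absorbed, these conditions determine $h^\star$ uniquely.

\emph{Testing.}
A policy that enters the worse corridor with probability at least $1/2$ loses at least $\Delta/2>\eps$. Let $P^0,P^1$ be two kernels in the class, with the same rewards, such that $C_0$ is better in gadget $j$ under $P^0$ and $C_1$ is better there under $P^1$. Consider the event that the output plays action $1$ at this hub with probability at least $1/2$. It has probability at most $1/4$ under $P^0$ and at least $3/4$ under $P^1$.

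Let $n_z$ be the expected number of queries at $z$ under $P^0$, which we may assume finite. The change-of-measure inequality \cite[Lemma 1]{KCG16} bounds the divergence between the two probabilities of an event by the expected total divergence of the queries. Hence
\begin{equation}\label{eq:com}
\sum_zn_z\,\KL(P^0_z\|P^1_z)\ge\kl(\tfrac14,\tfrac34)\ge\tfrac12 .
\end{equation}

\subsection{The terms of order $\eps^{-3}$}
Each corridor is a single state, and all rewards in the gadget equal $(1+\Delta)/2$. Fix an action $a^\circ$. In each corridor, $a^\circ$ leaves with probability $p=q\Delta/H$, and every other action is fatal. Let $\{\tau_0,\tau_1\}=\{(1+\Delta)/2,(1-\Delta)/2\}$.

Equation \eqref{eq:lbbias} is solved by $h^\star=q\Delta/p=H$ on worse corridors and $h^\star=0$ elsewhere. So these MDPs lie in the class.

Under $P^0$, let $C_0$ be better in every gadget. The alternative for gadget $j$ swaps $\tau_0$ and $\tau_1$ there. This changes only the two pairs that play $a^\circ$ in the corridors of gadget $j$, and each has divergence
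\[
pq\,\kl\Big(\frac{1+\Delta}2,\frac{1-\Delta}2\Big)=pq\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3q^2\Delta^3}H .
\]
By \eqref{eq:com}, these two pairs together receive at least $H/(6q^2\Delta^3)$ queries in expectation under $P^0$. Summing over $j$ gives $LH/(6q^2\Delta^3)=\Omega(ST^2H/\eps^3)$.

The rewards do not depend on $a^\circ$. For an oblivious algorithm, the numbers $n_z$ therefore do not depend on $a^\circ$ either. We may then also sum over the $A$ choices of $a^\circ$, which involve disjoint sets of pairs. This gives $\Omega(SAT^2H/\eps^3)$.

\subsection{The term of order $\eps^{-2}$}
Now $C_i=\{u_i,w_i\}$, with reward $1$ at $u_i$, $0$ at $w_i$ and $1/2$ at the hub. A corridor is entered at a uniformly random state. Let $\xi=q^2\Delta^2/(AH)$ and $\kappa=2/H-\xi\ge1/H$. From either state of $C_i$, action $a$ acts as follows.
\begin{itemize}
\item With probability $1-2/H$, the state does not change.
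\item With probability $\xi$, the process leaves the corridor.
\item With probability $\kappa$, the state is redrawn. It becomes $u_i$ with probability $\frac12+\frac{2b_{ia}}{\kappa H}$ and $w_i$ otherwise.
\end{itemize}
Under $P^0$, every gadget has
\[
b_{0a}=q\Delta,\quad b_{1a}=0\ \text{ for all }a,\qquad\tau_0=\tfrac12+q\Delta,\qquad\tau_1=\tau_0-\Delta .
\]
The alternative $(j,a)$ modifies gadget $j$ only. It sets $b_{1a}=2q\Delta$ for this one action, $\tau_1=\frac12+2q\Delta$ and $\tau_0=\tau_1-\Delta$. All the $\tau_i$ and all redrawing probabilities lie in $[\frac14,\frac34]$.

In each of these MDPs, $\rs=\frac12+\max_ab_{ia}$ on $C_i$. Define $y=0$ on absorbing states and
\[
y(x)=\frac{1/2-\tau^\star}q\in[-2\Delta,0],\qquad y(u_i)=(1-q)y(x)+\frac H4,\qquad y(w_i)=(1-q)y(x)-\frac H4 .
\]
Substitution gives $r(z)+P_zy-y(s)=\frac12+b_{ia}$ for $s\in C_i$, and $r(z)+P_zy-y(x)=\tau^\star$ at the hub. So $y$ solves \eqref{eq:lbbias} and equals $h^\star$. Its span is at most $H/2+2\Delta\le H$, so these MDPs lie in the class.

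The three cases in the list have the same probabilities under $P^0$ and under any alternative. By convexity, the divergence at a pair is at most the weighted sum of the divergences of the three cases. For the alternative $(j,a)$, leaving contributes at most $\xi$ at each corridor pair of gadget $j$. Redrawing contributes only at the two pairs that play $a$ in $C_1$ of gadget $j$. Since $\kl(\frac12,\frac12+t)\le3t^2$ for $0\le t\le\frac14$, its contribution is at most $3\kappa(4q\Delta)^2\le96q^2\Delta^2/H$.

Summing \eqref{eq:com} over all $LA$ alternatives gives
\[
\frac{LA}2\le\Big(\frac{96q^2\Delta^2}H+A\xi\Big)\sum_zn_z=\frac{97q^2\Delta^2}H\sum_zn_z .
\]
Hence $\sum_zn_z=\Omega(SAT^2H/\eps^2)$. The larger of the two lower bounds for adaptive algorithms is at least half their sum, which completes the proof. \qed

\end{document}
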